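# The Noise-to-Signal Ratio Decides When SGD Follows Its SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

The Itô SDE model of SGD, and the linear scaling rule (LSR) derived from it, are used at learning rates (LR) that classical approximation theorems do not reach. For normalized networks with weight decay, Li, Malladi and Arora (2021) showed that both require the gradient variance $N$ to be large relative to the squared gradient $G$. Their experiments suggested that this condition is nearly sufficient. We prove sufficiency in the sense of backward error. (a) For smooth nonconvex scale-invariant networks, large-batch SGD follows a run of small-batch SGD whose total correction, relative to the effect of weight decay, is $O(\sqrt{G/N})$ plus a term that vanishes with the intrinsic LR. The same bound holds against the SDE when the noise is Gaussian or close to it. The bound is independent of dimension, needs no spectral gap, and allows the LR to reach the stability threshold. (b) Conversely, the correction to the SDE cannot vanish unless $G/N$ does. (c) Near a manifold of minimizers, the Wasserstein distance between SGD and the uncorrected SDE is asymptotically proportional to the gradient signal.

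## 1 Introduction

The usual justification for modeling SGD by an SDE sends the LR to zero on a fixed time interval (Li, Tai and E, 2019). Training is far from this limit in two ways. The product of the LR $\eta$ and the top curvature is of order one. Also, with weight decay $\lambda$, the interesting changes take about $1/(\eta\lambda)$ steps, so errors have a long time to accumulate.

Li, Malladi and Arora (2021), henceforth LMA, asked when the SDE is nevertheless valid. For scale-invariant networks they found an obstruction that can be measured in one run. If the *noise-to-signal ratio* (NSR) $N/G$ is small, then SGD and its SDE have different equilibria, and LSR fails. They also reported that their condition for LSR is close to sufficient in experiments.

This observation needs an explanation. The NSR is a single average, and a large NSR does not make the steps small compared with the curvature. For a quadratic loss, let $a_i$ be $\eta$ times the $i$-th Hessian eigenvalue, and let $s_i$ be the share of the noise in that direction. At stationarity,
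$$\frac GN=\sum_i s_i\,\frac{a_i}{2-a_i}.$$
This can be tiny while $\max_i a_i=1.9$. SGD then oscillates in directions where the SDE relaxes. In a nonlinear network these directions rotate and exert forces on the flat ones.

We show that the NSR controls these effects. Our contributions are as follows.

1. **Sufficiency at finite LR.** We give a non-asymptotic, dimension-free bound on the backward error of LSR and of the SDE, in terms of the NSR and the training loss of the run (Theorem 4.1). It assumes no convexity, no manifold of minimizers, no spectral gap and no nondegeneracy of the noise.
2. **Necessity in the same sense.** A lower bound on the backward error makes the NSR test for the SDE an equivalence (Theorem 5.1 and Corollary 5.2).
3. **Closeness in distribution.** Backward error bounds the error in test functions whenever the reference process is stable (Proposition 5.3). Near a manifold of minimizers, no stability hypothesis is needed and the upper and lower bounds match (Theorem 5.4).

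## 2 Preliminaries and Overview

We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for operator norms, and $\mathcal W_p$ for Wasserstein distances. Let $\mathcal L_\gamma$ be the average loss on $B$ i.i.d. samples, let $\mathcal L=\mathbb E\mathcal L_\gamma$, and let $\Sigma$ be the covariance of $\nabla\mathcal L_\gamma$. Every sample loss is *scale invariant*: it is unchanged by $x\mapsto cx$ for $c>0$. Its gradient is therefore orthogonal to $x$. We compare
$$x_{k+1}=(1-\eta\lambda)x_k-\eta\nabla\mathcal L_{\gamma_k}(x_k)\qquad\text{(SGD)}$$
with
$$\mathrm dX_t=-(\nabla\mathcal L(X_t)+\lambda X_t)\,\mathrm dt+(\eta\Sigma(X_t))^{1/2}\mathrm dW_t\qquad\text{(SDE)}.$$
*Noisy gradient descent* (NGD) is SGD with its noise replaced by a Gaussian of the same covariance. *LSR* asserts that one step with $(B,\eta)$ behaves like $\kappa$ steps with $(B/\kappa,\eta/\kappa)$.

The substitution $(x,\eta,\lambda)\mapsto(cx,c^2\eta,\lambda/c^2)$ preserves the dynamics, so we take $|x_0|=1$. Then $\eta$ is the effective LR. Put
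$$\varepsilon=\eta\lambda,\qquad n=\lfloor1/\varepsilon\rfloor .$$
The *intrinsic LR* $\varepsilon$ (Li, Lyu and Arora, 2020) is small in practice even when $\eta$ is not. It equals $4\times10^{-4}$ in the baseline runs of LMA. We study a window of $n$ steps, the time scale on which weight decay acts. Longer runs are treated window by window, conditionally on each starting point.

**What is measured.** Along the run, define
$$G=\frac1n\sum_{k<n}\mathbb E|\nabla\mathcal L(x_k)|^2,\qquad N=\frac1n\sum_{k<n}\mathbb E\operatorname{Tr}\Sigma(x_k),$$
$$\Lambda=1+\Big(\frac1n\sum_{k\le n}\mathbb E\Big[\frac{\mathcal L(x_k)-\mathcal L_*}{\lambda}\Big]^2\Big)^{1/2}.$$
We assume $N>0$. The constant $\mathcal L_*$ is the lower bound on the loss in Assumption 2.1. Thus $\Lambda$ compares the excess training loss with the weight decay penalty. Its natural size is $O(1)$. In a quadratic basin the mean excess loss is $\eta(G+N)/4$, and at equilibrium $\eta(G+N)\approx2\lambda|x|^2$.

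**Assumption 2.1.** There is $K\ge1$ such that:

(i) $\eta(\mathcal L-\mathcal L_*)=\frac12|r|^2$, where $r$ is a scale-invariant $C^3$ map from $\mathbb R^d\setminus\{0\}$ to a Hilbert space, and $\|\nabla^jr\|\le K$ on the unit sphere for $0\le j\le3$.

(ii) The noise $\xi(x)=\eta(\nabla\mathcal L-\nabla\mathcal L_\gamma)(x)$ satisfies, for unit vectors $x,x'$,
$$\mathbb E|\xi(x)|^4\le K^4\varepsilon^2,\qquad \mathbb E|\xi(x)-\xi(x')|^2\le K^2\varepsilon|x-x'|^2 .$$

Condition (i) holds for smooth networks of any depth. For the square loss, $r$ is $\sqrt\eta$ times the residual against the mean label. For cross-entropy, take $\mathcal L_*=0$ and let $r$ be the square root of $2\eta$ times the sample loss, viewed as an element of $L^2$ of the data. The size of the noise in (ii) is the one set by the equilibrium relation above. Nothing requires $\eta\|\nabla^2\mathcal L\|$ to be small, or even less than $2$.

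**Formalizing validity.** An SDE may amplify arbitrarily small perturbations, in which case even a very accurate discretization departs from it. Backward error separates this issue from the accuracy of the discretization. Let $Q$ be the transition kernel of a *reference process* over one SGD step. It is either the SDE run for time $\eta$, or $\kappa$ steps of small-batch SGD.

**Definition 2.2 (Defect).** A *corrected run* consists of adapted nonzero vectors $X_k,X_k^-$ such that $X_0=x_0$ and, given the past, $X_{k+1}^-$ has law $Q(X_k,\cdot)$. Its corrections are $f_k=X_{k+1}-X_{k+1}^-$. The *defect* of $(x_k)$ is
$$\mathrm{Def}=\inf\ \mathbb E\Big[\sum_{k<n}|f_k|+\max_{k\le n}|X_k-x_k|\Big],$$
where the infimum is over corrected runs and their couplings with $(x_k)$.

Corrections are summed in norm, so no cancellation is allowed. Weight decay contributes steps of total length about $1$ in a window. A defect of $\delta$ therefore means that the run obeys the reference dynamics up to a force $\delta$ times as strong as weight decay. This is a demanding requirement. The total length of the SGD steps is of order $\varepsilon^{-1/2}$, and the sum of the one-step discretization errors can also diverge at that rate.

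### 2.1 The Role of Non-Gaussian Noise

LMA split the error into a discretization part (NGD against the SDE) and a non-Gaussian part. The NSR concerns the first. We measure the second by
$$\nu^2=\sum_{k<n}\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}(\xi(x_k)\mid x_k),\ \mathcal N(0,\eta^2\Sigma(x_k))\big).$$

For a normalized sum of $B$ centered i.i.d. vectors of norm at most $b$, Zhai (2018) bounds the $\mathcal W_2$ distance to the matching Gaussian by $5\sqrt d\,b(1+\log B)/\sqrt B$. For a fixed network with bounded sample gradients and a fixed effective LR, the relevant batch sizes are $B\asymp1/\varepsilon$. There $\nu^2=O(\varepsilon\log^2(1/\varepsilon))$, well below the $o(\sqrt\varepsilon)$ that we need.

Some term of this kind is unavoidable for the SDE (Remark 5.5). Our result for LSR does not involve it.

## 3 Related Work

**Approximation theorems.** Li, Tai and E (2019) prove weak approximation for small LR and fixed time. Feng et al. (2020) obtain uniform-in-time bounds under local strong convexity, and Keslin and Wu (2026) give strong Gaussian approximations near a minimizer. High-dimensional limits allow large steps in specific models, including multi-index models (Fan and Wang, 2026) and diagonal linear networks (García Malaxechebarría et al., 2026). Theorem 4.1 allows large steps without a model for the data.

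**Dynamics near minimizers.** Building on Katzenberger (1991), Li, Wang and Arora (2022) derive a slow SDE on a manifold of minimizers. Li, Wang and Yu (2022) treat normalization and weight decay. In these limits the effective LR vanishes. Theorem 5.4 uses their projection onto the manifold. At finite LR, Damian, Ma and Lee (2021) analyze label noise, Lyu, Li and Arora (2022) analyze full-batch training of normalized networks, and Liao, Kolomvaki and Kyrillidis (2026) analyze SGD at the edge of stability under an eigengap. These works describe the effects of finite steps. We give a test for when those effects are negligible.

**Noise and batch size.** McCandlish et al. (2018) propose the gradient noise scale as a predictor of the critical batch size. Yin et al. (2018) use the related gradient diversity to bound convergence rates. Smith, Elsen and De (2020) derive LSR from the SDE. The closest work is LMA, whose Theorems 5.2, 5.5 and 5.6 give the necessary conditions.

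**Techniques.** Pseudo-trajectories and correctors are standard in stochastic approximation (Benaïm and Hirsch, 1996; Kushner and Yin, 2003). Lemma 4.2 is a finite-time form of a fluctuation-dissipation relation of Yaida (2019). The new ingredient is a corrector that handles all curvature scales at once while the Hessian rotates.

## 4 A Large Noise-to-Signal Ratio Is Sufficient

### 4.1 Main Result

**Theorem 4.1.** For every $K$ there are $C,\varepsilon_0>0$ with the following property. Suppose Assumption 2.1 holds and $\varepsilon\le\varepsilon_0$. Consider any of these pairs of a run and a reference:

(a) SGD, against SGD with $(B/\kappa,\eta/\kappa)$, where $\kappa$ divides $B$ and $\kappa\ge16K^2$;

(b) NGD, against the SDE;

(c) SGD, against the SDE.

Set $\nu=0$ in cases (a) and (b), and let
$$q^2=\frac GN+\varepsilon^{1/6}\Lambda^2+\frac{\nu^2}{\sqrt\varepsilon}.$$
If $q\le1$, then
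$$\mathrm{Def}\le C\sqrt\Lambda\;q .$$

The constants do not depend on $d$, $B$, $\kappa$, or the small eigenvalues of the Hessian or of $\Sigma$. The quantities $G$, $N$ and $\Lambda$ belong to the run being tested, so the reference never has to be simulated.

### 4.2 Proof Overview

From now on, $\lesssim$, $O(\cdot)$, $c$ and $C$ involve constants depending only on $K$. Let $\mathbb E_k$ denote expectation given the past before step $k$, and write $\mathsf S[a]=\sum_{k<n}\mathbb Ea_k$. Put
$$r_k=r(x_k),\qquad J_k=\nabla r(x_k),\qquad A_k=J_k^\top J_k,\qquad z_k=J_k^\top r_k=\eta\nabla\mathcal L(x_k).$$
With $\xi_k$ the noise of the run, its step is
$$D_k=x_{k+1}-x_k=\xi_k-b_k,\qquad b_k=z_k+\varepsilon x_k .$$

The first lemma says that a large NSR keeps most of the noise out of the curved directions.

**Lemma 4.2.** $\mathsf S\big[|z|^2+|b|^2+|J\xi|^2\big]\lesssim q^2$.

We let the corrected run differ from $x_k$ by an offset $w_k$, which stores errors until they decay. To keep it away from the origin, we use $\hat w_k=w_k\mathbf 1\{|w_k|\le1/8\}$.

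**Lemma 4.3 (One step).** The run and the reference can be coupled so that the following holds. There are random vectors $s_k$ and matrices $T_k$, with $T_k$ a function of $A_k$ and $0\preceq T_k\preceq e^{-A_k}$, that do not depend on the offsets. For any adapted offsets with $\Omega=\sum_{k\le n}\mathbb E|w_k|^2<\infty$, the reference started at $x_k+\hat w_k$ satisfies
$$X^-_{k+1}-x_{k+1}=T_kw_k-A_ks_k+J_k^\top g_k+\mu_k+e_k,$$
where $\mathbb E_k\mu_k=0$ and
$$\mathsf S|g|^2\lesssim\varepsilon\Lambda^2,\qquad \mathsf S|\mu|^2\lesssim\varepsilon(\Lambda+\Omega)+\nu^2,\qquad \mathsf S|e|\lesssim\sqrt{\Lambda(q^2+\Omega)}+\Omega .$$

The term $A_ks_k$ is the leading discretization error, and it is too large to pay for directly. If $A_k$ were constant, we could absorb it separately in each eigendirection. The next lemma does so without diagonalizing.

**Lemma 4.4 (Corrector).** There is an adapted sequence $y_k$ with $y_0=0$ and $\sum_{k\le n}\mathbb E|A_ky_k|^2\lesssim q^2$ such that
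$$T_kA_ky_k-A_ks_k=A_{k+1}y_{k+1}+J_k^\top g_k'+\mu_k'+e_k',$$
where $\mathbb E_k\mu'_k=0$ and
$$\mathsf S|g'|^2\lesssim\varepsilon^{2/3}\Lambda^2,\qquad\mathsf S|\mu'|^2\lesssim\varepsilon\Lambda,\qquad\mathsf S|e'|\lesssim\sqrt\Lambda\,q .$$

Three kinds of error remain. We pay for $e,e'$ directly. The terms $\mu,\mu'$ cancel as martingale differences. Terms of the form $J^\top g$ are absorbed by contraction, through the inequality
$$|T_ka+J_k^\top g|^2\le|a|^2-c|J_ka|^2+C|g|^2\qquad\text{for all }a,g. \tag{1}$$
To see (1), note that $\|A_k\|\lesssim1$ gives $T_k^2\preceq I-2cA_k$, and that the cross term is at most $2|J_ka||g|$.

**Proof of Theorem 4.1.** Let $\alpha=\sqrt\varepsilon$ and $h_0=0$. Define recursively
$$w_k=A_ky_k+h_k,\qquad X_k=x_k+\hat w_k,$$
$$h_{k+1}=(1-\alpha)\big(T_kh_k+J_k^\top(g_k+g_k')+\mu_k+\mu_k'\big).$$
Each $w_k$ is square integrable by induction, so $\Omega<\infty$. By (1) and the centering of $\mu_k+\mu_k'$,
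$$\mathbb E|h_{k+1}|^2\le(1-\alpha)\mathbb E|h_k|^2+C\,\mathbb E\big[|g_k+g_k'|^2+|\mu_k+\mu_k'|^2\big].$$
Summing over $k$ gives
$$\sum_{k\le n}\mathbb E|h_k|^2\lesssim\alpha^{-1}\big(\varepsilon^{2/3}\Lambda^2+\varepsilon\Omega+\nu^2\big)\le q^2+\sqrt\varepsilon\,\Omega .$$
Together with Lemma 4.4, this yields $\Omega\lesssim q^2+\sqrt\varepsilon\,\Omega$. Hence $\Omega\lesssim q^2$ when $\varepsilon_0$ is small, and
$$\mathbb E\max_k|X_k-x_k|\le\sqrt\Omega\lesssim q.$$

By Lemmas 4.3 and 4.4, the corrections are
$$f_k=(\hat w_{k+1}-w_{k+1})-\frac{\alpha}{1-\alpha}h_{k+1}-e_k-e_k' .$$
Since $|\hat w-w|\le8|w|^2$, Cauchy–Schwarz gives
$$\mathsf S|f|\lesssim q^2+\alpha\sqrt n\,q+\sqrt\Lambda\,q\lesssim\sqrt\Lambda\,q.\qquad\blacksquare$$

The three lemmas are proved in Appendix A.

## 5 Necessity and Closeness in Distribution

Throughout this section, Assumption 2.1 holds and $\varepsilon\le1/4$. The proofs are in Appendix B.

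### 5.1 Failure When the Signal Is Large

Define the total signal in a window, and a version of it weighted by the norm:
$$\varrho=\mathsf S|z|^2=n\eta^2G,\qquad\varrho'=\mathsf S\big[|z|^2/|x|\big].$$
When the norm stays near $1$, both are close to $2G/(G+N)$. The next theorem adapts the norm identity used by LMA to corrected runs.

**Theorem 5.1.** For SGD or NGD against the SDE,
$$\varrho'\lesssim\mathrm{Def}+\sqrt{\varepsilon\Lambda}+\varepsilon\Lambda^2,\qquad \varrho^2\lesssim\Lambda\varrho' .$$
If $\mathbb E|x_n|^2\ge1/2$, then also $G/(G+N)\le4\varrho$.

The last hypothesis is a weak form of equilibrium: the norm does not collapse during the window. Combining Theorems 4.1 and 5.1 gives the equivalence.

**Corollary 5.2.** Take any sequence of problems, of arbitrary dimensions, with $K$ and $\Lambda$ bounded, $\varepsilon\to0$ and $\mathbb E|x_n|^2\ge1/2$. For NGD against the SDE,
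$$\mathrm{Def}\to0\quad\Longleftrightarrow\quad N/G\to\infty .$$
The same holds for SGD if $\nu^2=o(\sqrt\varepsilon)$.

### 5.2 From the Defect to Test Functions

**Proposition 5.3.** Let $|\varphi|\le1$, and suppose $Q^j\varphi$ is $M$-Lipschitz on a Borel set $\mathcal D$ for $0\le j\le n$. Suppose that, with probability at least $1-p$, the run stays at distance more than $a$ from the complement of $\mathcal D$. Then
$$|\mathbb E\varphi(x_n)-Q^n\varphi(x_0)|\le(M+2/a)\,\mathrm{Def}+2p .$$

Here $M$ is a property of the reference alone, and it is needed only near the run.

We next turn to the standard setting of a manifold of minimizers. Fix a finite training set with $C^\infty$ scale-invariant losses. Suppose that $\Gamma=\{\mathcal L=\mathcal L_*\}$ is a nonempty smooth manifold whose tangent spaces are the kernels of $\nabla^2\mathcal L$. Let $\Phi$ send a point near $\Gamma$ to its limit under gradient flow. Let $\Sigma_1=B\Sigma$ be the single-sample covariance. The ratio $\tau=\eta/(\lambda B)$ is preserved by LSR.

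**Theorem 5.4.** Fix a unit vector $x_0\in\Gamma$ and numbers $\eta,\tau>0$. Let $B\to\infty$ with $\lambda=\eta/(\tau B)$, and suppose $\Lambda$ stays bounded. Then SGD and the uncorrected SDE satisfy
$$c_1\varrho'-o(1)\ \le\ \max_{k\le n}\mathcal W_1(x_k,X_{k\eta})\ \le\ c_2\varrho'+o(1),$$
where $c_1,c_2>0$ depend only on $\Phi$ and $\tau\Sigma_1$. In particular, they do not depend on $\eta$.

**Remark 5.5.** The term $\nu$ cannot be dropped from Theorem 4.1(c). Take sample losses $\pm a\,x_i/|x|$, with a uniform sign and a uniform coordinate $i$. Let $x_0=e_1$, and choose $a$ so that $\mathbb E|\xi|^2=2\varepsilon$ on the sphere. Then $G=0$, $\Lambda=1$ and $K=O(1)$.

The iterate $x_n$ has at most $nB+1$ nonzero coordinates. The SDE is a Brownian motion on the sphere, and as $d\to\infty$ its endpoint stays a constant distance from all such vectors. Apply Proposition 5.3 to this distance, truncated at $1$, on $\{|x|\ge1/16\}$. Synchronous coupling gives $M=O(1)$, so $\mathrm{Def}\ge c$. Theorem 4.1(a) still applies to this example. Thus in high dimension the NSR can certify LSR when the SDE is invalid.

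## 6 Conclusion

For smooth normalized networks whose excess loss is comparable to the weight decay penalty, the NSR governs the discretization error. A large NSR suffices for LSR, and it is necessary and sufficient for the SDE when the noise is close to Gaussian. The sharpest directions need not be resolved by the step size.

The general statements concern backward error. They imply closeness in distribution only together with stability. We do not claim that $G$ itself is matched within a constant factor, as the closeness notion of LMA requires; this already fails for quadratics. The constants and the power $\varepsilon^{1/12}$ are too crude for numerical use. It remains open to determine the optimal dependence on $G/N$ in general, and to treat nonsmooth activations.

## A Omitted Proofs in Section 4

### A.1 Basic Estimates

Gradients and noise are orthogonal to the iterate, so
$$|x_{k+1}|^2=(1-\varepsilon)^2|x_k|^2+|\xi_k-z_k|^2. \tag{2}$$
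Hence $|x_k|\ge1/4$ for $k\le n$, and $\|A_k\|\le16K^2$. Likewise, a reference step started at norm at least $1/8$ keeps norm at least $1/16$.

By homogeneity, the bounds in Assumption 2.1 hold on $\{|x|\ge1/16\}$ with larger constants. For Taylor expansions, multiply $r$ by a radial cutoff that vanishes near $0$ and equals $1$ on $\{|x|\ge1/32\}$. This changes none of these trajectories. It makes $r$ and its first three derivatives globally $O(1)$, independently of $d$. Write $F=\frac12|r|^2$. Scale invariance gives $J_kx_k=0$.

The definition of $\Lambda$ gives $\sum_{k\le n}\mathbb E|r_k|^4\le4\varepsilon\Lambda^2$. We also have $|z_k|\lesssim|r_k|$ and $\mathbb E_k|\xi_k|^4\lesssim\varepsilon^2$. Then (2) and Cauchy–Schwarz give $\mathbb E|x_k|^4\lesssim\Lambda^2$. Therefore, for each $a\in\{r,z,b,\xi,D\}$,
$$\mathsf S|a|^4\lesssim\varepsilon\Lambda^2,\qquad\mathsf S|a|^2\le(n\,\mathsf S|a|^4)^{1/2}\lesssim\Lambda. \tag{3}$$

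### A.2 Proof of Lemma 4.2

Since $n\eta^2N=\mathsf S|\xi|^2\lesssim1$, we have $\mathsf S|z|^2\lesssim G/N$. Also,
$$\mathsf S|b|^2=\mathsf S|z|^2+\varepsilon^2\mathsf S|x|^2\lesssim G/N+\varepsilon\Lambda.$$

Expanding $r_{k+1}=r_k+J_kD_k+O(|D_k|^2)$ gives
$$F(x_{k+1})-F(x_k)\ge\langle z_k,D_k\rangle+\tfrac12|J_kD_k|^2-C(|r_k|+|D_k|)|D_k|^2 .$$
Here $\mathbb E_k\langle z_k,D_k\rangle=-|z_k|^2$ and $\mathbb E_k|J_kD_k|^2\ge\mathbb E_k|J_k\xi_k|^2$. Sum over $k$, and use (3) and $\mathbb EF(x_n)\le\sqrt\varepsilon\Lambda$. This gives
$$\mathsf S|J\xi|^2\lesssim\mathsf S|z|^2+\sqrt\varepsilon\,\Lambda^{3/2}\lesssim q^2.\qquad\blacksquare$$

### A.3 Proof of Lemma 4.3

**The coupling.** In case (a), the reference uses the same $B$ samples as the run, split into $\kappa$ batches.

In cases (b) and (c), rescale time so that a step has length $1$. Realize the SDE noise as $\sigma(X)\,\mathrm dW$, where $W$ is a cylindrical Brownian motion and $\sigma(x):L^2\to\mathbb R^d$ is the map $\zeta\mapsto\mathbb E[\zeta\,\xi(x)]$. This gives the correct covariance, and
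$$\|\sigma(x)-\sigma(x')\|_{\rm HS}^2=\mathbb E|\xi(x)-\xi(x')|^2 .$$
In case (b), take $\xi_k=\sigma(x_k)(W_{k+1}-W_k)$. In case (c), couple $\xi_k$ optimally with this Gaussian, conditionally on the past.

Fix $k$ and drop it from the notation. Let $x+u_t$, for $t\in[0,1]$, be the reference path, with $u_0=\hat w$. In case (a), $t$ runs over multiples of $1/\kappa$, and time integrals mean left Riemann sums on this grid.

Let $M_t$ be the accumulated noise of the reference, and let $m_t$ be the same noise with its coefficient frozen at $x$. Both are martingales, and $m_1$ has the covariance of $\xi$. Thus
$$\mathbb E_k|m_t|^4\lesssim\varepsilon^2,\qquad\mathbb E_k|Jm_t|^2\le\mathbb E_k|J\xi|^2,\qquad\mathsf S|m_1-\xi|^2=\nu^2 .$$
Since $\nabla F$ is $O(1)$-Lipschitz, Gronwall's inequality and Assumption 2.1(ii) give
$$\mathbb E_k|u_t|^2\lesssim|w|^2+|b|^2+\varepsilon,\qquad\mathbb E_k|M_t-m_t|^2\lesssim\varepsilon(|w|^2+|b|^2+\varepsilon). \tag{4}$$

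**Subtracting the frozen step.** Put $\delta_t=m_t-tb$ and $v_t=u_t-\delta_t$. Then
$$X^-_{k+1}-x_{k+1}=v_1+(m_1-\xi).$$
Uniformly in $t$, the vector $\delta_t$ satisfies (3), and Lemma 4.2 gives $\mathsf S|J\delta_t|^2\lesssim q^2$. Moreover,
$$v_t=\hat w-\int_0^t\big(\nabla F(x+u_{t'})-z+\varepsilon u_{t'}\big)\,\mathrm dt'+M_t-m_t. \tag{5}$$

Define $R(u)=\nabla F(x+u)-z-Au$. Then $R(0)=0$ and $\|\nabla R(u)\|\lesssim|r|+|u|$. Consequently,
$$|\nabla F(x+u_t)-z|\lesssim|v_t|+|J\delta_t|+|r||\delta_t|+|\delta_t|^2 .$$
Applying Gronwall's inequality to (5), we get
$$\sup_t\mathsf S|v_t|^2\lesssim q^2+\Omega. \tag{6}$$

**Expanding the remainder.** Write $r(x+\delta)=r+J\delta+\tilde g(\delta)$, where $|\tilde g(\delta)|\lesssim|\delta|^2$. Also $\nabla r(x+\delta)=J+\nabla J[\delta]+O(|\delta|^2)$. Since $\nabla F=(\nabla r)^\top r$,
$$R(\delta)=J^\top\tilde g(\delta)+\nabla J[\delta]^\top r+O\big(|r||\delta|^2+|\delta||J\delta|+|\delta|^3\big).$$
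Combine this with the bound on $\nabla R$ and with $\delta_t=m_t-tb$. We obtain
$$R(u_t)+\varepsilon u_t=J^\top\tilde g(\delta_t)+\nabla J[m_t]^\top r+\tilde e_t,$$
where
$$|\tilde e_t|\lesssim(|r|+|\delta_t|+|v_t|)|v_t|+|r||b|+|\delta_t||J\delta_t|+(|r|+|\delta_t|)|\delta_t|^2+\varepsilon|u_t| .$$
By Cauchy–Schwarz, (3), (4), (6) and Lemma 4.2,
$$\mathsf S|\tilde e_t|\lesssim\sqrt{\Lambda(q^2+\Omega)}+\Omega.$$

**Variation of constants.** For the SDE, let $T=e^{-A}$ and $U_t=e^{-(1-t)A}$. In case (a), let $T=(I-A/\kappa)^\kappa$ and $U_t=(I-A/\kappa)^{\kappa(1-t)-1}$ for grid times $t<1$. Since $\kappa\ge\|A\|$, in all cases $0\preceq T\preceq e^{-A}$ and $0\preceq U_t\preceq I$.

Let $\bar T$ and $\bar U_t$ be the same functions of $JJ^\top$. Then $JT=\bar TJ$ and $JU_t=\bar U_tJ$. Solving (5), and using $Ax=0$, gives the identity in the lemma with
$$s=\int_0^1U_t(m_t-tz)\,\mathrm dt,\qquad g=-\int_0^1\bar U_t\,\tilde g(\delta_t)\,\mathrm dt, \tag{7}$$
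$$\mu=-\int_0^1U_t\nabla J[m_t]^\top r\,\mathrm dt+\int_0^1U_t\,\mathrm d(M_t-m_t)+(m_1-\xi),$$
$$e=T(\hat w-w)-\int_0^1U_t\,\tilde e_t\,\mathrm dt .$$
The bound on $g$ follows from (3) for $\delta_t$. Each term of $\mu$ is centered. Their total second moments are $O(\varepsilon\Lambda)$, $O(\varepsilon(\Lambda+\Omega))$ and $\nu^2$, respectively. The bound on $e$ follows from that on $\tilde e_t$ and from $|\hat w-w|\le8|w|^2$. $\blacksquare$

### A.4 Proof of Lemma 4.4

Let $\beta=\varepsilon^{1/3}$ and $y_0=0$, and define
$$\tilde y_k=T_ky_k-s_k,\qquad y_{k+1}=(1-\beta)\tilde y_k .$$
Drop the index $k$ and write $y_+=y_{k+1}$. By (7), $s=s^\circ-Vz$, where $V=\int_0^1tU_t\,\mathrm dt$ is a function of $A$ with $\|V\|\le1$, and
$$\mathbb E_ks^\circ=0,\qquad\mathbb E_k|s^\circ|^4\lesssim\varepsilon^2,\qquad\mathbb E_k|Js^\circ|^2\le\mathbb E_k|J\xi|^2 .$$
In particular, $\mathsf S|Js|^2\lesssim q^2$.

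**Energy in parameter space.** Since $z=J^\top r$, we have $Vz=J^\top\bar Vr$ with $\|\bar V\|\le1$. So (1) gives
$$|Ty+Vz|^2\le|y|^2-c|Jy|^2+C|r|^2. \tag{8}$$
Adding the variance of $s^\circ$ and summing over $k$ yields $\mathsf S|Jy|^2\lesssim\Lambda$.

Because $s^\circ$ is centered, (8) also gives
$$\mathbb E_k|\tilde y|^4\le\big(|y|^2+C(|r|^2+\varepsilon)\big)^2.$$
Using $(a+a')^2\le a^2/(1-\beta)+a'^2/\beta$, we obtain
$$\mathbb E_k|y_+|^4\le(1-\beta)|y|^4+C\beta^{-1}(|r|^4+\varepsilon^2).$$
Thus $\mathsf S|y_+|^4\lesssim\varepsilon\Lambda^2/\beta^2$. Together with (3) and $|J\tilde y|\le|Jy|+|Js|$, this gives
$$\mathsf S\big[|D|^2|y_+|^2\big]\lesssim\varepsilon^{2/3}\Lambda^2,\qquad\mathsf S|J\tilde y|^2\lesssim\Lambda. \tag{9}$$

**Energy in output space.** We have $J\tilde y=\bar TJy+JVz-Js^\circ$. Inequality (1), with the roles of $J$ and $J^\top$ exchanged, gives
$$\mathbb E_k|J\tilde y|^2\le|Jy|^2-c|Ay|^2+C|z|^2+\mathbb E_k|J\xi|^2 .$$
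Let $\Delta=J_{k+1}-J_k$. Since $\|\Delta\|\lesssim|D|$,
$$|J_{k+1}y_+|\le|J\tilde y|+C|D||y_+|.$$
Square this, sum over $k$, and apply (9) and Lemma 4.2:
$$\mathbb E|J_ny_n|^2+\mathsf S|Ay|^2\lesssim q^2+\varepsilon^{1/3}\Lambda^{3/2}+\varepsilon^{2/3}\Lambda^2\lesssim q^2 .$$
As $|A_ny_n|\lesssim|J_ny_n|$, this proves the first claim.

**The residual.** The left side of the identity in the lemma is $A\tilde y$. Since $A_{k+1}=(J+\Delta)^\top(J+\Delta)$,
$$A\tilde y-A_{k+1}y_+=J^\top(\beta J\tilde y-\Delta y_+)-\Delta^\top Jy_+-\Delta^\top\Delta y_+ .$$
Set
$$g'=\beta J\tilde y-\Delta y_+,\qquad\mu'=-(1-\beta)\nabla J[\xi]^\top JTy,$$
and let $e'$ be the remaining terms.

By (9), $\mathsf S|g'|^2\lesssim\beta^2\Lambda+\varepsilon^{2/3}\Lambda^2\lesssim\varepsilon^{2/3}\Lambda^2$. The term $\mu'$ is centered, and $\mathsf S|\mu'|^2\lesssim\varepsilon\,\mathsf S|Jy|^2\lesssim\varepsilon\Lambda$.

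Finally, $\Delta=\nabla J[\xi]+O(|b|+|D|^2)$, so
$$|e'|\lesssim|\xi||Js|+(|b|+|D|^2)|J\tilde y|+|D|^2|y_+| .$$
Cauchy–Schwarz gives
$$\mathsf S|e'|\lesssim\sqrt\Lambda\,\big(q+\sqrt\varepsilon\Lambda+\varepsilon^{1/3}\Lambda\big)\lesssim\sqrt\Lambda\,q.\qquad\blacksquare$$

## B Omitted Proofs in Section 5

### B.1 Proof of Theorem 5.1

Define
$$\theta(x)=\frac{\mathbb E|\xi(x)|^2}{2\varepsilon|x|}-|x|\quad\text{for }|x|>\tfrac18,$$
and $\theta(x)=0$ otherwise. Assumption 2.1(ii) gives $|\theta(x)-\theta(x')|\lesssim|x-x'|$ whenever $|x|\ge1/4$. Taking square roots in (2) and summing gives
$$\mathbb E|x_n|-1=\varepsilon\,\mathsf S[\theta(x)]+\tfrac12\varrho'+O(\varepsilon\Lambda^2). \tag{10}$$

Measure time in steps. Along the SDE, Itô's formula shows that $\max(|X|,1/8)$ is absolutely continuous with derivative $\varepsilon\theta(X)$. There is no martingale term, because the noise is orthogonal to $X$.

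Take any corrected run. Let $w_k=X_k-x_k$, and let $X_{k,t}$ be the SDE path during step $k$. Then
$$\mathbb E|X_n|-1\le\varepsilon\sum_{k<n}\int_0^1\mathbb E\theta(X_{k,t})\,\mathrm dt+\mathsf S|f|. \tag{11}$$

We claim that
$$\mathbb E|\theta(X_{k,t})-\theta(x_k)|\lesssim\mathbb E(|w_k|+|b_k|)+\sqrt\varepsilon .$$
On the event $|X_k|\ge1/8$, this follows from the Gronwall estimate used for (4). On its complement, $|w_k|\ge|x_k|/2\ge1/8$ and $|X_{k,t}|\lesssim1$, so the difference is $O(|w_k|)$.

Subtracting (11) from (10), and using (3), gives
$$\varrho'\lesssim\mathsf S|f|+\mathbb E\max_k|w_k|+\sqrt{\varepsilon\Lambda}+\varepsilon\Lambda^2 .$$
Taking the infimum proves the first inequality.

For the second, $|z_k|\le K|r_k|/|x_k|$ implies $\mathsf S[|z|^2|x|]\lesssim\Lambda$. Cauchy–Schwarz then gives $\varrho^2\lesssim\Lambda\varrho'$.

Finally, (2) gives $\mathbb E|x_n|^2\le(1-\varepsilon)^{2n}+n\eta^2(G+N)$, and $(1-\varepsilon)^{2n}\le1/4$. If $\mathbb E|x_n|^2\ge1/2$, it follows that $n\eta^2(G+N)\ge1/4$, which is the last claim. $\blacksquare$

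### B.2 Proof of Proposition 5.3

Take a corrected run, and put $Z=\sum_k|f_k|+\max_k|X_k-x_k|$ and $\varphi_k=Q^{n-k}\varphi$. Let $\zeta$ be the first $k\ge1$ at which $X_k^-$ or $X_k$ lies outside $\mathcal D$, or $n$ if there is none. The increments $\varphi_{k+1}(X^-_{k+1})-\varphi_k(X_k)$ are martingale differences. Optional stopping gives
$$|\mathbb E\varphi_\zeta(X_\zeta^-)-\varphi_0(x_0)|\le M\,\mathbb E\sum_{k<n-1}|f_k| .$$

Outside an event of probability at most $p+\mathbb EZ/a$, the run stays more than $a$ inside $\mathcal D$ and $Z\le a$. In that case $\zeta=n$, and
$$|\varphi(X_n^-)-\varphi(x_n)|\le M(|f_{n-1}|+|X_n-x_n|).$$
On the exceptional event, $|\varphi_\zeta(X_\zeta^-)-\varphi(x_n)|\le2$. Add these bounds and take the infimum. $\blacksquare$

### B.3 Proof of Theorem 5.4

Here implicit constants may depend on the fixed problem, on $\eta$, and on the test function. We use two known facts.

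First, $\Phi$ is smooth on a conic neighborhood of $\Gamma$ (Falconer, 1983). By its definition and scale invariance, it is homogeneous of degree one, preserves norms, and satisfies $\partial\Phi\,\nabla\mathcal L=0$.

Second, as $\lambda\to0$, the process $(X_{t/\lambda})_{t\le1}$ converges in law, in the uniform topology, to the diffusion on $\Gamma$ given by
$$\mathrm dY=\big(-Y+\tfrac\tau2\,\partial^2\Phi(Y)[\Sigma_1(Y)]\big)\mathrm dt+\partial\Phi(Y)(\tau\Sigma_1(Y))^{1/2}\mathrm dW,\qquad Y_0=x_0 .$$
This is the theorem of Katzenberger (1991). No localization is needed, since the norms of $X$ and $Y$ stay in a fixed compact subset of $(0,\infty)$ and the unit vectors in $\Gamma$ form a compact set.

**Upper bound.** The training set is finite, so $\Sigma_1$ has a smooth rectangular square root. With this choice, the coefficients of $Y$ have bounded derivatives of every positive order away from the origin. Also $|Y_t|\ge e^{-t}|Y_0|$. Hence, for some finite $M$, its semigroup $P_t$ satisfies $|\nabla P_t\varphi(y)|\le M$ for all smooth $1$-Lipschitz $\varphi$, all $t\le1$, and all $y\in\Gamma$ with $|y|\ge1/4$. Let $\chi$ be the maximum of $\|\partial^2\Phi\|$ over unit vectors in $\Gamma$. Both $M$ and $\chi$ depend only on $\Phi$ and $\tau\Sigma_1$.

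Fix such a $\varphi$ with compact support, and fix $j\le n$. For $0\le t\le j\varepsilon$, set
$$\psi(t,x)=(P_{j\varepsilon-t}\varphi)(\Phi(x))$$
near $\Gamma$, and extend it by a cutoff. It has bounded derivatives and bounded support, uniformly in $j$. On $\Gamma$, the backward equation for $Y$ reads
$$\partial_t\psi-\langle x,\nabla\psi\rangle+\tfrac\tau2\operatorname{Tr}(\Sigma_1\nabla^2\psi)=0 .$$
When $x_k$ is near $\Gamma$, the identity $\partial\Phi\,z_k=0$ gives
$$\langle\nabla\psi,z_k\rangle=0,\qquad|\nabla^2\psi[z_k,z_k]|\le M\big(\chi+O(|r_k|)\big)\frac{|z_k|^2}{|x_k|}.$$
Here we used $\operatorname{dist}(x/|x|,\Gamma)\lesssim|r(x)|$, which follows from the hypothesis on the Hessian and compactness. Away from $\Gamma$ we have $|r|\gtrsim1$, so bounded terms are $O(|r|^4)$.

Since $\xi_k$ has conditional covariance $\varepsilon\tau\Sigma_1(x_k)$, Taylor's theorem gives
$$\big|\mathbb E_k\psi((k+1)\varepsilon,x_{k+1})-\psi(k\varepsilon,x_k)\big|\le\frac{M\chi|z_k|^2}{2|x_k|}+O\big(\varepsilon^{3/2}+|r_k|^3+\mathbb E_k|D_k|^3\big).$$
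By (3), the expected remainders sum to $O(\sqrt\varepsilon)$. Also $\mathbb E|r_j|^4\lesssim\varepsilon$, so $\mathbb E\psi(j\varepsilon,x_j)=\mathbb E\varphi(x_j)+o(1)$. Therefore
$$|\mathbb E\varphi(x_j)-\mathbb E\varphi(Y_{j\varepsilon})|\le\tfrac12M\chi\varrho'+o(1),$$
uniformly in $j$.

The second moments are bounded and $d$ is fixed. So, up to any prescribed error, the supremum over $1$-Lipschitz functions reduces to finitely many such $\varphi$. Combining this with the convergence of $X$ to $Y$ proves the upper bound, with $c_2=1+M\chi/2$.

**Lower bound.** The function $\theta(x)=\tau\operatorname{Tr}\Sigma_1(x)/(2|x|)-|x|$ has a Lipschitz constant $\ell$ on $\{|x|\ge1/4\}$ that depends only on $\tau\Sigma_1$. By Itô's formula and the convergence of $X$ to $Y$,
$$\mathbb E|X_{n\eta}|-1=\varepsilon\sum_{k<n}\mathbb E\theta(X_{k\eta})+o(1).$$
Subtracting this from (10) gives
$$\tfrac12\varrho'\le(1+\ell)\max_{k\le n}\mathcal W_1(x_k,X_{k\eta})+o(1).$$
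Take $c_1=1/(2+2\ell)$. $\blacksquare$
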